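# Calm modifications can be exponentially suboptimal for bounded multistage stochastic linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A calm modification adapts a policy to perturbed data by projecting it, stage by stage, onto the new feasible sets. We determine how much this can lose when decisions are bounded and recourse is relatively complete near the data. Around interior decisions, with recourse from every state, we compute the worst-case error exactly. For a fixed polytope of dimension at least two and any strictly convex norm, small errors can grow exponentially in the number $T$ of stages. For one fixed constraint system with independent uniform data, calm modifications need $2^{\Omega(T^2)}$ scenarios to be nearly optimal if the tree and the norms are chosen without the costs. We then construct a modification with the best possible error bound, which is linear in $T$. It gives a stability constant of the sharp order $T^2$ for optimal values, one-sided in general and two-sided for stagewise approximations of independent data.

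*Keywords:* Multistage stochastic programming; Calm modification; Quantitative stability; Scenario tree; Lower bound

## 1. Introduction

Let $\xi=(\xi_t)_{t=1}^T$ be an $\mathbb R^s$-valued process with deterministic $\xi_1$. Write $\xi^t=(\xi_1,\dots,\xi_t)$ and $\mathcal F_t=\sigma(\xi^t)$. This paper concerns the stochastic linear program

$$
v(\xi)=\inf\big\{\mathbb E F(x,\xi):\ x_1\in D_1,\ x_t\in D_t(x_{t-1},\xi_t)\text{ a.s.},\ t=2,\dots,T\big\},\tag{1}
$$

where $x_t$ is a measurable function of $\xi^t$, $F(x,\xi)=\sum_t\langle c_t(\xi_t),x_t\rangle$, and

$$
D_t(x_{t-1},\xi_t)=\{x_t\in X_t:\ A_tx_t+B_t(\xi_t)x_{t-1}=h_t(\xi_t)\}.\tag{2}
$$

The sets $X_t\subseteq\mathbb R^n$ are polyhedral, $\emptyset\ne D_1\subseteq X_1$, and $c_t,B_t,h_t$ are affine on $\mathbb R^s$. We say that the technology is *deterministic* if every $B_t$ is constant.

Stability proofs for (1) transfer a policy from one process to another. Heitsch, Römisch and Strugarek [6] did so stage by stage and obtained an estimate containing a filtration distance. Küchler [10] used successive nearest-point projections, which he called a calm modification. Jiang and Chen [8] based their estimate on two such modifications. Stagewise repair also appears in nonlinear models [4] and in extending tree policies to new scenarios [3].

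By Hoffman's lemma [7], the set $\{x\in X_t:A_tx=b\}$ is Lipschitz in $b$, in the Hausdorff distance, wherever it is nonempty. For bounded data and decisions, the calm modification $\bar x$ of a policy $x$ therefore satisfies

$$
\|\bar x_t-x_t\|\le C\big(\|\bar x_{t-1}-x_{t-1}\|+\varepsilon_t\big),\tag{3}
$$

where $\varepsilon_t$ is the data error at stage $t$. Iteration gives a constant exponential in $T$. Such geometric factors persist in recent bounds; see the discussion in [14].

We show that, for bounded decisions and under the local recourse assumption of [8], this growth belongs to calm modifications and not to the programs. Theorems 2.3 and 2.4 are lower bounds for calm modifications. Theorem 2.6 gives a different modification, whose error is linear in $T$ even with random technology and involves no Hoffman constant. Section 3 shows that its bound cannot be improved.

Throughout, $\|\cdot\|$ is the Euclidean norm, and $\|\xi\|=\max_t\|\xi_t\|$ for paths. A *policy* is an $(\mathcal F_t)$-adapted sequence of decisions. For a polytope $X$ and $x\in X$, put

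$$
\rho_X(x,z)=\inf\{a\ge0:\ z\in x+a(X-x)\}.
$$

For $z\in X$ we have $\rho_X(x,z)\le1$ and $\|z-x\|\le\rho_X(x,z)\operatorname{diam}X$. On the interior of $X$, $-\log(1-\rho_X)$ is the Funk distance [11]. Several results have two versions, which we state together by writing

$$
a\oplus b=\begin{cases}a+b-ab&\text{for general technology},\\ \max\{a,b\}&\text{for deterministic technology}.\end{cases}
$$

**Definition 1.1** (*Approximation*, [8,10]). An approximation of $\xi$ is a process $\tilde\xi_t=f_t(\xi^t)$, with measurable $f_t$, whose paths lie in the support of $\xi$. It is a *tree with $N$ scenarios* if it has $N$ possible paths. We put $\varepsilon_t=\|\xi_t-\tilde\xi_t\|$. In $v(\tilde\xi)$, the decision $x_t$ must be a function of $\tilde\xi^t$.

**Assumption 1.** There is $\delta>0$ with the following property. Let $\zeta$ be an $(\mathcal F_t)$-adapted process with $\zeta_1=\xi_1$ and $\|\zeta-\xi\|\le\delta$ a.s. If a policy $x$ is feasible for $\zeta$ up to stage $t-1$, then $D_t(x_{t-1},\zeta_t)\neq\emptyset$ a.s.

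**Assumption 2.** Every $X_t$ lies in the ball of radius $R$ about the origin. On the support of $\xi_t$, the map $c_t$ is $K$-Lipschitz and has norm at most $K$.

**Remark 1.2.** Assumption 1 is the first assumption of [8], with the bound read almost surely and with $\zeta$ allowed to leave the support of $\xi$. Boundedness is the case of the growth condition noted in [8, Remark 1.3]. We do not treat unbounded decisions, for which $x_t=2x_{t-1}+\xi_t$ already makes every modification exponentially sensitive.

**Remark 1.3.** For bounded data and decisions, inequalities $Az_t+B(\zeta_t)z_{t-1}\le h(\zeta_t)$ can be put in the form (2). Add variables $r_t$ with the equations $r_t=\tau(h(\zeta_t)-B(\zeta_t)z_{t-1})$, and include $\tau Az_t\le r_t$ in $X_t$. For small $\tau>0$, $r_t$ can be confined to a box inside the unit ball. The equations fix $r_t$, so the Euclidean projection of $z_t$ is unchanged. We therefore use inequalities freely.

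## 2. Main results

We begin with the lower bounds. In them we allow norms other than the Euclidean one.

**Definition 2.1** (*Calm modification*). Let $x$ be feasible for a process $\xi'$, and let $|\cdot|_t$ be norms. The calm modification of $x$ for a process $\xi''$ is given by

$$
\bar x_1=x_1,\qquad \bar x_t\in\operatorname{argmin}\{|z-x_t|_t:\ z\in D_t(\bar x_{t-1},\xi_t'')\}.
$$

Ties are broken by Euclidean distance, so nearest points are unique.

With Euclidean norms, classes I and II of [8] correspond to $(\xi',\xi'')=(\tilde\xi,\xi)$ and $(\xi',\xi'')=(\xi,\tilde\xi)$.

**Lemma 2.2.** *Let $G\subseteq\mathbb R^n$ be closed and convex, let $\psi:\mathbb R^n\to\mathbb R$ be convex, and suppose that $G'=G\cap\{\psi\le1\}$ is nonempty. If $z^0$ and $z$ are the points of $G$ and $G'$ nearest to a given point, then $\psi(z)=\min\{1,\psi(z^0)\}$.*

**Proof.** If $\psi(z^0)\le1$, then $z=z^0$. Suppose that $\psi(z^0)>1$ and $\psi(z)<1$. A short step from $z$ towards $z^0$ stays in $G'$. By convexity it either reduces the distance, or preserves it and reduces the Euclidean distance. This contradicts the choice of $z$. □

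Fix polytopes $X_t$ and a reference path in their interiors, translated to $x_t=0$. Fix strictly convex norms $|\cdot|_t$, and put

$$
\gamma_t(z)=\rho_{X_t}(0,z),\qquad \beta_t(\ell)=\max_{z\in X_t}\langle\ell,z\rangle .
$$

For $\ell\ne0$, let $P_t(\ell)$ be the point of least norm in $\{z:\langle\ell,z\rangle\ge\beta_t(\ell)\}$. It is obtained by rescaling the unique maximizer of $\ell$ on the unit ball. Hence $P_t$ is continuous and invariant under positive scaling of $\ell$, and we may define

$$
\Lambda_t=\max_{\ell\neq0}\gamma_t(P_t(\ell)).
$$

Call a system

$$
D_t(x,\zeta)=\{z\in X_t:A_tz+B_t(\zeta)x\le h_t(\zeta)\},\qquad t=2,\dots,T,
$$

*admissible* if $0\in D_t(0,0)$ and $D_t(x,\zeta)\neq\emptyset$ for all $x\in X_{t-1}$ and $\|\zeta\|\le1$. An admissible system satisfies Assumption 1 around the data $0$ with $\delta=1$.

**Theorem 2.3.** *Let $0<\theta\le1$, and define*

$$
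e_1=0,\qquad e_t=\min\{1,\ \Lambda_t\,(e_{t-1}\oplus\theta)\}.
$$

*Let $\bar x$ denote the calm modification of the zero path for a data path $\zeta$.*

*(a) The maximum of $\gamma_T(\bar x_T)$, over all admissible systems and all $\|\zeta\|\le\theta$, equals $e_T$.*

*(b) If $n\ge2$, then $\Lambda_t>1$.*

*(c) For the Euclidean norm,*

$$
\Lambda_t=\max_{w,g}\tfrac12\big(\|w\|\|g\|+\langle w,g\rangle\big),
$$

*where $w$ runs over the vertices of $X_t$ and $g$ over its facet inequalities $\langle g,z\rangle\le1$.*

**Proof.** (a) We prove $\gamma_t(\bar x_t)\le e_t$ by induction. Put $e=e_{t-1}$, $a=e\oplus\theta$ and $D=D_t(\bar x_{t-1},\zeta_t)$.

First, $D$ contains a point $w\in aX_t$. For deterministic technology the graph of $D_t$ is convex and contains the origin. We can then take $w=aw_1$ with $w_1\in D_t(\bar x_{t-1}/a,\zeta_t/a)$.

For general technology, write $\bar x_{t-1}=ey$ with $y\in X_{t-1}$, and choose

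$$
w_1\in D_t(0,\zeta_t/\theta),\qquad w_2\in D_t(y,\zeta_t).
$$

The graph of $D_t(0,\cdot)$ is convex, so $\theta w_1\in D_t(0,\zeta_t)$. The graph of $D_t(\cdot,\zeta_t)$ is convex, so $w=(1-e)\theta w_1+ew_2$ lies in $D\cap aX_t$.

If $\bar x_t\ne0$, separate $D$ from the open ball of radius $|\bar x_t|_t$. This gives $\ell\neq0$ such that the half-space $\{z:\langle\ell,z\rangle\ge\langle\ell,\bar x_t\rangle\}$ contains $D$ and has $\bar x_t$ as its point of least norm. Thus $\bar x_t=bP_t(\ell)$, where

$$
0<b=\frac{\langle\ell,\bar x_t\rangle}{\beta_t(\ell)}\le\frac{\langle\ell,w\rangle}{\beta_t(\ell)}\le a .
$$

Hence $\gamma_t(\bar x_t)\le a\Lambda_t$. Also $\gamma_t(\bar x_t)\le1$, since $\bar x_t\in X_t$.

To attain the bound, use one data coordinate and take $\zeta_t=\theta$ for $t\ge2$. Suppose the system is constructed up to stage $t-1$ with $\gamma_{t-1}(\bar x_{t-1})=e_{t-1}$. Choose a facet inequality $\langle g,x\rangle\le1$ of $X_{t-1}$ with $\langle g,\bar x_{t-1}\rangle=e_{t-1}$. Choose $\ell$ attaining $\Lambda_t$, and set

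$$
D_t(x,\zeta)=\big\{z\in X_t:\ \langle\ell,z\rangle\ge\beta_t(\ell)\,(\langle g,x\rangle\oplus\zeta)\big\}.
$$

This is one inequality with random technology, or two with deterministic technology. It is admissible because $a\oplus b\le1$ whenever $a,b\le1$.

At $(\bar x_{t-1},\theta)$, the point of least norm in the half-space is $(e_{t-1}\oplus\theta)P_t(\ell)$. Lemma 2.2 with $\psi=\gamma_t$ gives $\gamma_t(\bar x_t)=e_t$.

(b) If $\Lambda_t\le1$, then $P_t(\ell)$ lies in the face of $X_t$ exposed by $\ell$. That face is a vertex for a dense set of $\ell$. By continuity, $P_t$ takes only vertex values, so it is constant on the connected set $\mathbb R^n\setminus\{0\}$. This contradicts $\langle\ell,P_t(\ell)\rangle>0>\langle\ell,P_t(-\ell)\rangle$.

(c) For $\|\ell\|=1$ we have $P_t(\ell)=\beta_t(\ell)\ell$. Therefore

$$
\Lambda_t=\max_{w,g}\max_{\|\ell\|=1}\langle w,\ell\rangle\langle g,\ell\rangle .
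$$

The inner maximum is the largest eigenvalue of $\frac12(wg^\top+gw^\top)$. It equals $\frac12(\|w\|\|g\|+\langle w,g\rangle)$ whenever either number is positive, and only those pairs matter. □

For instance, take $X_t=[-1,1]^n$, Euclidean norms and deterministic technology. The worst-case error is then exactly

$$
\min\Big\{1,\ \Big(\frac{1+\sqrt n}{2}\Big)^{T-1}\theta\Big\}.
$$

Minimizing $\gamma_t$ instead of the norm keeps the error at most $\theta$, by the first step of the proof.

In Theorem 2.3 the constraints are chosen after the norm. The next theorem fixes the constraints first and measures the loss in cost.

**Theorem 2.4.** *Let $\xi_2,\dots,\xi_T$ be independent and uniform on $[-1,1]$. There is a system (2), the same for all $t\ge2$ and all $T$, with $n=8$, bounded decision sets and deterministic technology, which satisfies Assumption 1 with $\delta=1$ and has the following property.*

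*Let $k=\lfloor (T-1)/4\rfloor\ge1$. For any norms $|\cdot|_t$ and any tree $\tilde\xi$ with at most $2^{k^2-1}$ scenarios, there are deterministic costs with $\|c_t\|\le4$ such that $v(\tilde\xi)=v(\xi)$, but the calm modification $\bar x$ for $\xi$ of every optimal tree policy satisfies*

$$
\mathbb EF(\bar x,\xi)\ge v(\xi)+k/8 .
$$

**Proof.** *The system.* For $z=(u,p,y,y')\in\mathbb R^4$ define

$$
\phi(z)=p+\max\{0,\ p+|y|-3-u,\ p+|y'|-3+u\}.
$$

Let $Z$ be the polytope $\{z:|u|\le2,\ p\ge0,\ \phi(z)\le1\}$. Take $x_t=(z_t,r_t)$, $X_1=D_1=\{0\}$, and for $t\ge2$

$$
X_t=\{(z,r)\in Z\times Z:\ p\ge\phi(r)\},
$$

with the equations $u_t=\zeta_t$ and $r_t=z_{t-1}$ for data $\zeta$. The choice $z_t=(\zeta_t,1,0,0)$ is feasible whenever $|\zeta_t|\le2$. This proves Assumption 1.

*The costs.* For signs $\sigma_2,\dots,\sigma_{T-1}\in\{\pm1\}$, let

$$
F=3\sum_{t=2}^Tp_t-\sum_{t=2}^{T-1}\sigma_t(y_t+y_t').
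$$

Feasibility gives $|y_t|+|y_t'|\le6+2\phi(z_t)\le6+2p_{t+1}$, so

$$
F\ge-6(T-2)+\sum_{t=2}^Tp_t.\tag{4}
$$

The value $-6(T-2)$ is attained exactly when $p_T=0$ and

$$
z_t=\big(\zeta_t,\ 0,\ \sigma_t(3+\zeta_t),\ \sigma_t(3-\zeta_t)\big),\qquad 2\le t<T.\tag{5}
$$

This rule is nonanticipative, so $v(\xi)=v(\tilde\xi)=-6(T-2)$. Every optimal tree policy $x$ satisfies (5) with $\zeta=\tilde\xi$.

*One projection.* Put $\phi_t=\phi(\bar z_t)$. Then $\phi_1=0$ and

$$
\phi_{t-1}\le\bar p_t\le\phi_t\le1.\tag{6}
$$

Let $2\le t<T$. Remove the constraint $\phi(z)\le1$ from $D_t(\bar x_{t-1},\xi_t)$ and translate by $-x_t$. The resulting set is

$$
\{\Delta:\ \Delta r=\bar z_{t-1}-z_{t-1},\quad \Delta u=\xi_t-\tilde\xi_t,\quad \Delta p\ge\phi_{t-1}\}.
$$

It depends on $\xi$ and the earlier signs, but not on $\sigma_t$. The same is true of its point $\Delta$ of least norm. By Lemma 2.2, $\phi_t=\min\{1,\phi(z_t+\Delta z)\}$, and by (5),

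$$
\phi(z_t+\Delta z)\ge2\Delta p+\max\{\sigma_t\Delta y-\Delta u,\ \sigma_t\Delta y'+\Delta u\}.
$$

Let $s_t$ be the sign of $\Delta y$ if $\Delta u\le0$, and the sign of $\Delta y'$ otherwise, with $\operatorname{sign}0=1$. Then

$$
\sigma_t=s_t\quad\Longrightarrow\quad\phi_t\ge\min\{1,\ 2\phi_{t-1}+\varepsilon_t\}.\tag{7}
$$

*Counting.* The probability that $\xi$ stays within $2^{-k}$ of a given scenario at stages $2,\dots,k+1$ is at most $2^{-k^2}$. So, with probability at least $1/2$, there is a first stage $\tau\in\{2,\dots,k+1\}$ with $\varepsilon_\tau>2^{-k}$.

Fix such a path of $\xi$, and draw the signs independently and uniformly. Each $s_t$ is determined by the earlier signs. The events $\{\sigma_t=s_t\}$ are therefore independent and have probability $1/2$.

With probability at least $1/4$, the event occurs at stage $\tau$ and at $k$ or more of the $2k$ stages $k+2,\dots,3k+1$. In that case (6) and (7) give $\phi_{3k+1}=1$. Hence $\bar p_t=1$ at all later stages, of which there are at least $k$.

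By (4), the loss averaged over $\xi$ and the signs is at least $k/8$. This argument uses only the decisions (5), so some fixed choice of signs gives this loss for every optimal tree policy. □

The order $T^2$ is exact for Euclidean norms. By (3), a uniform grid with $2^{O(T)}$ points per stage makes the loss in this example less than $1$.

We now replace projection by averaging. Let $\tilde\xi$ be an approximation with $\|\xi-\tilde\xi\|\le\delta$ a.s., and put

$$
\theta_t=\frac{\varepsilon_t}{\varepsilon_t+\delta}\ \text{ if }(\xi',\xi'')=(\tilde\xi,\xi),\qquad
\theta_t=\frac{\varepsilon_t}{\delta}\ \text{ if }(\xi',\xi'')=(\xi,\tilde\xi).
$$

Set $\Theta_1=0$ and $\Theta_t=\Theta_{t-1}\oplus\theta_t$. For general and deterministic technology, respectively, this means

$$
\Theta_t=1-\prod_{i=2}^t(1-\theta_i)\qquad\text{and}\qquad\Theta_t=\max_{2\le i\le t}\theta_i .
$$

For $\theta_t\le a\le1$, the extrapolated point

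$$
\eta_t(a)=\xi_t'+(\xi_t''-\xi_t')/a
$$

is within $\delta$ of $\xi_t$. If $a=0$, then $\xi_t'=\xi_t''$ and we put $\eta_t(0)=\xi_t'$.

**Definition 2.5** (*Mixture modification*). Let $x$ be feasible for $\xi'$. For $i=2,\dots,T$, let $\zeta^{(i)}$ agree with $\xi'$ before stage $i$. From stage $i$ on, let it equal

- $(\eta_i(\theta_i),\xi''_{i+1},\dots,\xi''_T)$ for general technology;
- $(\eta_i(\Theta_i),\dots,\eta_T(\Theta_T))$ for deterministic technology.

Put $y_t^{(i)}=x_t$ for $t<i$. For $t\ge i$, let $y_t^{(i)}$ be the point of least Euclidean norm in $D_t(y^{(i)}_{t-1},\zeta_t^{(i)})$. The mixture modification of $x$ is

$$
\hat x_t=(1-\Theta_t)x_t+\sum_{i=2}^t(\Theta_i-\Theta_{i-1})\,y_t^{(i)}.\tag{8}
$$

The construction does not use the costs, and it solves $t-1$ single-stage problems at stage $t$.

Its ingredients have precedents. Mixing with a solution for extrapolated data is Robinson's argument for multifunctions with convex graph [12]. Gauges of invariant sets are standard in control [2], and averaging over randomized data underlies barycentric bounds [5]. With random technology the graph of $D_t$ is only separately convex. We therefore extrapolate one stage at a time, as in Lipschitz estimates for separately convex functions [1].

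**Theorem 2.6.** *Under Assumptions 1 and 2, $\hat x$ is a policy feasible for $\xi''$, with $\hat x_1=x_1$. Almost surely,*

$$
\rho_{X_t}(x_t,\hat x_t)\le\Theta_t,\qquad\|\hat x_t-x_t\|\le2R\,\Theta_t.\tag{9}
$$

*Here $\Theta_t\le(t-1)\|\xi-\tilde\xi\|/\delta$ in general, and $\Theta_t\le\|\xi-\tilde\xi\|/\delta$ for deterministic technology.*

**Proof.** Each $\zeta^{(i)}$ is adapted and within $\delta$ of $\xi$. Thus $y^{(i)}$ exists by Assumption 1, and it is adapted by measurability of minimizers [13, Theorem 14.37]. The weights in (8) are nonnegative, $\mathcal F_t$-measurable and sum to one. This proves (9) and shows that $\hat x$ is a policy. The bounds on $\Theta_t$ follow from $\theta_i\le\varepsilon_i/\delta$.

It remains to check feasibility. For deterministic technology, consider the points

$$
(x_{t-1},\xi_t',x_t)\qquad\text{and}\qquad\big(y_{t-1}^{(i)},\eta_t(\Theta_t),y_t^{(i)}\big),\quad 2\le i\le t,
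$$

of the convex graph of $D_t$. Since $y^{(t)}_{t-1}=x_{t-1}$, their combination with the weights in (8) is $(\hat x_{t-1},\xi_t'',\hat x_t)$.

For general technology, convexity of the graph of $D_t(x_{t-1},\cdot)$ gives

$$
w:=(1-\theta_t)x_t+\theta_ty_t^{(t)}\in D_t(x_{t-1},\xi_t'').
$$

For $i<t$ we have $y_t^{(i)}\in D_t(y_{t-1}^{(i)},\xi_t'')$. Since $\Theta_t-\Theta_{t-1}=(1-\Theta_{t-1})\theta_t$,

$$
(\hat x_{t-1},\hat x_t)=(1-\Theta_{t-1})(x_{t-1},w)+\sum_{i=2}^{t-1}(\Theta_i-\Theta_{i-1})\big(y_{t-1}^{(i)},y_t^{(i)}\big).
$$

This point lies in the convex graph of $D_t(\cdot,\xi_t'')$. □

**Corollary 2.7.** *Let Assumptions 1 and 2 hold, and let $\tilde\xi$ be an approximation with $\|\xi-\tilde\xi\|\le\delta$ a.s. Put $L=KR(T-1)(1+T/\delta)$, or $L=KR(T-1)(1+2/\delta)$ for deterministic technology. Then*

$$
v(\xi)-v(\tilde\xi)\le L\,\mathbb E\|\xi-\tilde\xi\|.
$$

*If the $\xi_t$ are independent and $\tilde\xi_t=f_t(\xi_t)$, the same bound holds for $|v(\xi)-v(\tilde\xi)|$. In that case the mixture modification of an optimal policy for $\tilde\xi$ has cost at most $v(\xi)+2L\,\mathbb E\|\xi-\tilde\xi\|$.*

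**Proof.** In either direction, (9) gives

$$
|F(\hat x,\xi'')-F(x,\xi')|\le KR\sum_{t=2}^T(2\Theta_t+\varepsilon_t)\le L\|\xi-\tilde\xi\|.
$$

Taking $(\xi',\xi'')=(\tilde\xi,\xi)$ proves the first assertion.

For the second, take $(\xi',\xi'')=(\xi,\tilde\xi)$ and replace $\hat x_t$ by $\mathbb E[\hat x_t\mid\tilde\xi]$. This preserves feasibility for $\tilde\xi$ and the expected cost. By independence it is a function of $\tilde\xi^t$. The last assertion follows by combining the two directions. □

**Remark 2.8.** The reverse inequality needs some condition on information, for the reason explained in [6]. Let $\xi_2=\pm\varepsilon$ with equal probabilities, and let $\xi_3=\pm1$ have the sign of $\xi_2$ with probability $3/4$. Take $x_3=x_2\in[-1,1]$ and the cost $\xi_3x_3$. The optimal value is $-1/2$. It becomes $0$ when $\xi_2$ is replaced by the constant $\varepsilon$, however small $\varepsilon$ is.

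**Remark 2.9.** For the process of Theorem 2.4, round each $\xi_t$ to the midpoint of one of $b$ equal cells, so that $\varepsilon_t\le1/b$. Fix $K,R,\delta$ and $\alpha>0$. By Corollary 2.7, $b=O(T)$ makes both the error in the optimal value and the loss of the modified policy at most $\alpha T$. For deterministic technology, $b=O(1)$ suffices.

Thus $2^{O(T\log T)}$ scenarios suffice in general, and $2^{O(T)}$ suffice for deterministic technology. For $\alpha<1/32$, Theorem 2.4 shows that calm modifications can require $2^{\Omega(T^2)}$ scenarios even in the second case.

## 3. Two examples

The first example shows that no modification improves on the bound $\rho_{X_t}\le\Theta_t$, even one that knows the costs and the future data.

**Example 3.1.** Let $0<\varepsilon\le\delta$. Let $\xi_2,\dots,\xi_T$ be independent and uniform on $\{0,\varepsilon\}$, and let $\tilde\xi=0$. Minimize $\mathbb E\sum_tz_t$ subject to

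$$
z_1=0,\qquad z_t\in[0,1],\qquad z_t\ge z_{t-1}\oplus\frac{\zeta_t}{\varepsilon+\delta}.
$$

Assumption 1 holds because $z_t=1$ is feasible whenever $\zeta_t\le\varepsilon+\delta$. The zero policy is optimal for $\tilde\xi$, and $\theta_t=\xi_t/(\varepsilon+\delta)$.

By induction, every sequence feasible for $\xi$ satisfies $\rho_{[0,1]}(0,z_t)=z_t\ge\Theta_t$. So the first bound in (9) is attained on every path and at every stage.

Moreover, $v(\xi)-v(\tilde\xi)=\sum_t\mathbb E\Theta_t$, while $\mathbb E\|\xi-\tilde\xi\|\le\varepsilon$. Letting $\varepsilon\to0$ shows that any constant valid for this family is at least $T(T-1)/(4\delta)$. For deterministic technology it is at least $(T-1)/(2\delta)$. Both orders in $T$ in Corollary 2.7 are therefore sharp.

That example uses a biased approximation. The next one shows that, with random technology, no tree chosen independently of the program improves the order $T\log T$ in Remark 2.9 for optimal values. It exploits spurious profit opportunities in trees, a phenomenon familiar from [9].

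**Example 3.2.** Let $\xi$ be as in Theorem 2.4. For large $T$ we construct two programs, of dimension depending on $T$, with $K=\delta=1$ and $R=2$. We show that every tree with at most $T^{T/50}$ scenarios has $|v(\xi)-v(\tilde\xi)|\ge T/13$ for one of them.

*The programs.* Put $k=\lfloor T/2\rfloor$, $M=\lceil k^{1/10}\rceil$, $\lambda=k^{-2/3}$ and $J=\{-M-1,\dots,M+1\}$. For $j\in J$, let

$$
g_j(\zeta)=\mathbb E|\xi_2-j/M|-|\zeta-j/M|.
$$

Then $|g_j|\le2$ on $[-2,2]$. The decisions are a wealth $w_t\in[0,1]$, with $w_1=1/2$, and stakes $y_t^j\ge0$ with $\sum_jy_t^j\le w_t$. We require

$$
w_t\le w_{t-1}+\lambda\sum_jy_{t-1}^jg_j(\zeta_t),\qquad 2\le t\le k+1,
$$

and $w_t\le w_{t-1}$ afterwards. The stakes are nonnegative, so this is a finite system of inequalities as in Remark 1.3. For large $T$, the zero decision is feasible whenever $|\zeta_t|\le2$.

The objective is $-\sum_{t=k+1}^Tw_t$. Program A also requires $y_t^j=w_t/|J|$, whereas program B leaves the stakes free. The optimal values are $-(T-k)W_A$ and $-(T-k)W_B$, where $W$ denotes the supremum of $\mathbb Ew_{k+1}$.

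*Wealth and drift.* Let $\zeta$ be $\xi$ or $\tilde\xi$. Stake fractions $\pi_t^j$ of $w_{t-1}$ that depend on $\zeta^{t-1}$, and always keep the largest feasible wealth. Put

$$
G_t=\sum_j\pi_t^jg_j(\zeta_t),\qquad S_t=\sum_{i=2}^t\log(1+\lambda G_i).
$$

Induction gives

$$
\log w_{k+1}=S_{k+1}-\max\{\log2,\ S_2,\dots,S_{k+1}\}.\tag{10}
$$

By Taylor's formula and Doob's inequality, uniformly in the tree and the fractions,

$$
\mathbb E\max_{t\le k+1}\Big|S_t-\lambda\sum_{i=2}^t\mathbb E[G_i\mid\zeta^{i-1}]\Big|=O(k\lambda^2+\lambda\sqrt k)=o(1).\tag{11}
$$

Under $\xi$ all conditional means vanish, so $W_A(\xi)\ge\frac12-o(1)$. Every feasible wealth process is then a supermartingale, so $W_B(\xi)\le\frac12$.

*Drift in a small tree.* Put $\psi_t^j=\mathbb E[g_j(\tilde\xi_t)\mid\tilde\xi^{t-1}]$ and

$$
\Sigma_A=\frac{\lambda}{|J|}\sum_{t=2}^{k+1}\sum_j\psi_t^j,\qquad
\Sigma_B=\lambda\sum_{t=2}^{k+1}\max_j(\psi_t^j)_+ .
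$$

Call stage $t$ *heavy* if the conditional law of $\tilde\xi_t$ has an atom of mass at least $2/M$. At a heavy stage, choose $|j|\le M$ with $j/M$ within $1/(2M)$ of that atom. With $\chi(\zeta)=2(1/M-|\zeta-j/M|)_+$, we have

$$
2\psi_t^j-\psi_t^{j-1}-\psi_t^{j+1}=\mathbb E[\chi(\tilde\xi_t)\mid\tilde\xi^{t-1}]-\mathbb E\chi(\xi_2)\ge\frac2{M^2}-\frac1{M^2}.
$$

Hence $|J|^{-1}\sum_j|\psi_t^j|\ge1/(10M^3)$ at every heavy stage.

A scenario with fewer than $k/2$ heavy stages among $2,\dots,k+1$ has probability at most $(2/M)^{k/2}=T^{-(1/40+o(1))T}$. All such scenarios together therefore have probability $o(1)$. On the others, the identity $|\psi|=2\psi_+-\psi$ gives

$$
2\Sigma_B-\Sigma_A\ge H:=\frac{\lambda k}{20M^3},\qquad\text{where }H\to\infty.\tag{12}
$$

*Conclusion.* Let $q=\mathbb P(\Sigma_B\ge H/4)$. In program B, stake everything on a largest $\psi_t^j$ if it is positive, and nothing otherwise. All drifts are nonnegative, so (10) and (11) give

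$$
W_B(\tilde\xi)\ge\tfrac12+\tfrac q2-o(1).
$$

In program A, every feasible policy has $w_{k+1}\le\min\{1,\frac12e^{S_{k+1}}\}$. By (12), $\Sigma_A\le-H/2$ with probability at least $1-q-o(1)$. Hence (11) gives

$$
W_A(\tilde\xi)\le q+o(1).
$$

If $q\ge1/3$, the tree overestimates $W_B$ by at least $\frac16-o(1)$. Otherwise it underestimates $W_A$ by at least that amount. Multiplying by $T-k\ge T/2$ proves the claim. □
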